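# Sharpness-Aware Minimization Provably Reaches the Flattest Minima by Memorizing

Claude

*Autonomous unpublished manuscript*

## Abstract

The flattest interpolating ReLU networks include both models that generalize and models that memorize. Whether a sharpness minimization algorithm reaches these networks, and which one it picks, has been studied mainly by experiment. We answer both questions for Sharpness-Aware Minimization with batch size one (1-SAM) on two-layer ReLU networks with biases and unit-norm inputs. Both layers are trained, starting from Gaussian hidden weights and a zero output layer.

For high-dimensional data, at polynomial width and in polynomially many steps, we prove that (1) 1-SAM fits any binary labels and approaches the global minimum of the sharpness, (2) it selects a memorizing network, whose predictor we give explicitly, and (3) unless the classes are almost exactly balanced, this network assigns the majority label to nearly every test point, even with $\exp(cd^{1/3})$ samples. On a slightly imbalanced xor problem, 1-SAM first learns the target and then forgets it. From the same initialization, SGD generalizes once the sample size is well above $d^2$, and so does 1-SAM if a simplified LayerNorm is added. The selection is made by a flow on the hidden weights that does not see the labels.

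## 1 Introduction

A popular account of generalization has two steps: the optimizer finds a flat minimum, and flat minima generalize. The first step has a local justification. Near a smooth manifold of minimizers, label noise SGD and SAM (Foret et al., 2021) with batch size one decrease the trace of the Hessian (Li et al., 2022; Wen, Ma and Li, 2023).

Wen, Li and Ma (2023) examined the second step. For two-layer ReLU networks with biases, they constructed flattest interpolants of xor that generalize and others that memorize. In their experiments, 1-SAM came close to the least possible sharpness and generalized poorly, while with a simplified LayerNorm it generalized well. Their theorems do not concern the algorithm, and two questions remained.

**Question 1.** *When is 1-SAM a global minimizer of sharpness?*

The limiting sharpness flow is known to converge globally for diagonal linear networks (Li et al., 2022), and for two-layer networks with a fixed output layer, certain smooth activations and linearly independent inputs (Gatmiry et al., 2024). These arguments do not apply to ReLU networks, whose sharpness jumps when a neuron switches on or off.

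**Question 2.** *Which flattest model does 1-SAM select, and does it generalize?*

Existing negative results for flat ReLU networks show that bad solutions exist (Wen, Li and Ma, 2023; Liang et al., 2025a,b). Schliserman et al. (2025) prove that SAM itself can overfit, on specially designed convex losses in dimension exponential in the sample size. Analyses of SAM on shallow networks with a fixed output layer give positive guarantees (Chen et al., 2023; Sun and Lin, 2026).

We answer both questions for wide two-layer ReLU networks by following the discrete algorithm from random initialization. To our knowledge, this is the first proof that SAM minimizes the sharpness of a ReLU network globally, and the first proof that doing so destroys generalization that SGD achieves. Table 1 summarizes the results.

| Training method | Nearly flattest | Generalizes |
|---|---|---|
| SGD | ✗ | ✓ (Theorem 4.2) |
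| 1-SAM, stopped early | ✗ | ✓ (Theorem 4.2) |
| 1-SAM | ✓ (Theorem 3.1) | ✗ (Theorem 4.1) |
| 1-SAM with simplified LayerNorm | ✓ | ✓ (Theorem 4.2) |

**Table 1.** The four rows use the same data, width, initialization and learning rate. All four models fit the training set.

The trajectory of 1-SAM has three stages.

- **Learning.** The output layer fits the data on the initial features, and the model generalizes.
- **Forgetting.** The hidden layer follows a label-free flow, in which almost every initially active neuron loses all but one of its training examples.
- **Balancing.** The neurons attached to each example equalize their activations and output weights. This attains the least possible sharpness.

It is known that a SAM step contains a term shrinking the activations (Andriushchenko et al., 2023; Baek et al., 2024), and that label noise makes activations sparse (Cornacchia et al., 2021). The balancing effect of SAM is also known (Li et al., 2024). Our contribution is to determine where these effects lead over the whole trajectory.

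## 2 Setup

**Data.** The training set has $n\ge2$ distinct unit vectors $x_i\in\mathbb R^d$, no two antipodal, with labels $y_i\in\{\pm1\}$. Put $u(x)=(x,1)/\sqrt2$, $u_i=u(x_i)$ and
$$G_{ik}=\langle u_i,u_k\rangle=\tfrac12(1+\langle x_i,x_k\rangle)\in(0,1].$$
The inputs are *$\epsilon$-incoherent* if $|\langle x_i,x_k\rangle|\le\epsilon$ for $i\ne k$.

**Architectures.** The network has $m$ neurons and parameters $\theta=(V,a)$:
$$f_\theta(x)=\langle a,h(x)\rangle,\qquad h_j(x)=\langle v_j,u(x)\rangle^+ .$$
The last coordinate of $v_j$ is the bias. By homogeneity, the factor $1/\sqrt2$ only rescales the hyperparameters. With the simplified LayerNorm of Wen, Li and Ma (2023), the output is $\langle a,h(x)\rangle/\|h(x)\|$. Their small floor on the denominator is never active on our training trajectories.

**Initialization.** We set $a=0$ and $v_j=\alpha\xi_j$, with independent $\xi_j\sim\mathcal N(0,I_{d+1})$. The usual choice $\alpha=1$ gives preactivations of unit variance. Write $M=\alpha^2m$.

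**Loss and algorithm.** Let $\ell_i=\frac12(f_\theta(x_i)-y_i)^2$. A step of 1-SAM on example $i$ is
$$\theta\leftarrow\theta-\eta\nabla\ell_i\Big(\theta+\rho s\frac{\nabla f_\theta(x_i)}{\|\nabla f_\theta(x_i)\|}\Big),\qquad s=\operatorname{sign}(f_\theta(x_i)-y_i).$$
We take $\operatorname{sign}(0)=1$ and $\mathrm{relu}'(0)=0$. Each epoch of $n$ steps visits every example once, in any order. SGD is the case $\rho=0$. The network after $t$ steps is $f_t$.

**Sharpness.** We use $\mathrm{Sh}(\theta)=\frac1n\sum_i\|\nabla f_\theta(x_i)\|^2$. At a smooth interpolating point, this is the trace of the Hessian of the training loss. Without LayerNorm,
$$\|\nabla f_\theta(x)\|^2=\sum_{j:h_j(x)>0}\big(h_j(x)^2+a_j^2\big)\ge2|f_\theta(x)|,$$
so every interpolating model has $\mathrm{Sh}\ge2$. With LayerNorm, $\|\nabla_af\|=1$ gives the lower bound $1$. Wen, Li and Ma (2023) attain both bounds with memorizing models.

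**Notations.** We write $z^+=\max(z,0)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. The notation $x=y\pm e$ means $|x-y|\le e$.

**Condition 1 (Hyperparameters).** $\alpha\ge1$, $0<\rho\le\frac12$, $m\ge(nd/\rho)^C$ and $0<\eta\le M^{-4}$.

## 3 Optimization: 1-SAM Reaches the Flattest Models and Selects a Memorizing One

### 3.1 A label-free flow assigns neurons to examples

**Definition 3.1 (Feature decay flow).** For $\xi\in\mathbb R^{d+1}$, let $\xi(\tau)$ solve
$$\dot\xi(\tau)=-\sum_{i=1}^n\langle\xi(\tau),u_i\rangle^+u_i,\qquad\xi(0)=\xi .$$

The preactivations $z_i=\langle\xi(\tau),u_i\rangle$ satisfy $\dot z=-Gz^+$. All entries of $G$ are positive, so the active set $S(\tau)=\{i:z_i(\tau)>0\}$ can only shrink. Activations decay exponentially, so $\xi(\tau)$ has a limit $\xi^\infty$. A nonempty active set never becomes empty, because a Lipschitz flow cannot reach an equilibrium in finite time.

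Example $i$ *owns* $\xi$ if $S(\tau)=\{i\}$ for large $\tau$. From then on, $z_i(\tau)=\sigma e^{-\tau}$ for some $\sigma=\sigma(\xi)>0$. Let $J_i$ be the set of $j$ such that $i$ owns $\xi_j$, write $\sigma_j=\sigma(\xi_j)$, and define
$$K_i(x)=\frac{\sum_{j\in J_i}\sigma_j\,\langle\xi_j^\infty,u(x)\rangle^+}{\big(\sum_{j\in J_i}\sigma_j^2\big)^{1/2}}\ \ge0 .\tag{1}$$
These weights do not depend on the labels or on $\alpha,\rho,\eta$.

### 3.2 1-SAM provably follows the flow to a flattest model

**Theorem 3.1.** *Assume Condition 1, and let the inputs be $\epsilon$-incoherent with $\epsilon\log M\le c$. With probability at least $1-m^{-c}$ over the initialization, the following hold for every labeling and every step $t$ with*
$$n\rho^{-2}\log M\le\eta t\le M^{0.01}.\tag{2}$$

*(a) The model is nearly interpolating and nearly flattest: $\max_i|f_t(x_i)-y_i|\le M^{-0.03}$ and $\mathrm{Sh}(\theta_t)=2\pm M^{-0.03}$.*

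*(b) All but a fraction $M^{-0.09}$ of the neurons are active on at most one training input.*

*(c) For every unit vector $x$,*
$$f_t(x)=\alpha\sum_{i=1}^ny_iK_i(x)\pm M^{0.49}.$$

*If $\alpha\ge m^C$, then (b) has no exceptions and the upper limit in (2) can be removed.*

With $\alpha=1$ and $\eta=m^{-4}$, polynomial width and polynomially many steps suffice. The radius $\rho$ may be a constant. The error in (c) is of lower order, since $\alpha K_i(x)$ will turn out to be at least $M^{0.499}/2$ at a typical test point.

At large initialization scale, incoherence is unnecessary.

**Proposition 3.2.** *Fix any training inputs as in Section 2, in any dimension, and fix $\rho\in(0,\frac12]$ and $\delta>0$. For every sufficiently large $m$ there is $\alpha_0$ with the following property. If $\alpha\ge\alpha_0$ and $\eta\le M^{-4}$, then with probability at least $1-\delta$, conclusions (a)–(c) hold whenever $\eta t\ge n\rho^{-2}\log M$, and (b) has no exceptions.*

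**Proof sketch.** While $\|h\|$ is large, a tiny output layer suffices to fit the labels. The ascent step then replaces $a$ by approximately $\rho sh/\|h\|$, and the residual by approximately $\rho s\|h\|$. The hidden-layer gradient involves their product, in which the sign cancels. Thus
$$v_j\leftarrow v_j-\eta\rho^2h_j(x_i)u_i$$
up to a small error, whatever the label is.

Two examples can keep sharing a neuron only if their activations nearly tie, and we show that near ties are rare. Once the neurons are separated, the problem splits into one two-dimensional recursion per example. A corrected energy controls the few neurons that remain shared. The proofs are in Appendices A.1–A.4.

## 4 Generalization: The Selected Model Fails Where SGD Succeeds

### 4.1 The selected model predicts the majority label

**Condition 2 (High-dimensional data).** The examples are i.i.d., $\log M\le cd^{1/3}$, and two independent inputs satisfy $\Pr(|\langle x,x'\rangle|>\epsilon)\le8e^{-d\epsilon^2/2}$ for all $\epsilon>0$.

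The tail bound holds for the uniform distributions on the sphere and on $\{\pm d^{-1/2}\}^d$, and for every density bounded by $2$ relative to either. Let $\bar y=\frac1n\sum_iy_i$.

**Theorem 4.1.** *Assume Conditions 1 and 2. With probability at least $1-m^{-c}$ over the sample and initialization, there is a set of test inputs $x$, of probability at least $1-m^{-c}$, on which the following hold at all steps covered by Theorem 3.1.*

*(a) If $|\bar y|\ge C\sqrt{(\log m)^3/d}$, then $\operatorname{sign}f_t(x)=\operatorname{sign}\bar y$ and $|f_t(x)|\ge M^{0.49}$.*

*(b) If $\alpha\ge m^C$, then $|f_t(x)|\ge M^{0.49}$, with no assumption on the labels.*

The theorem applies however simple the target is. The reason for (a) is that a fresh input is almost orthogonal to all training inputs, which makes the weights $K_i(x)$ almost equal.

### 4.2 SGD, early stopping and LayerNorm all generalize

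**Theorem 4.2.** *Assume Conditions 1 and 2. Suppose that $y=\mathbb E_\xi[\beta(\xi)\langle\xi,u(x)\rangle^+]$ almost surely, for a function $\beta$ with $\mathbb E\beta^4\le B^4$. With probability at least $1-\delta-m^{-c}$, each of the following models fits the training labels within $M^{-0.2}$ and has classification error at most $C(B+\sqrt{\log(1/\delta)})/\sqrt n$:*

*(i) SGD, whenever $\eta t\ge1$;*

*(ii) 1-SAM, whenever $M^{-1.495}\le\eta t\le M^{-1.49}$;*

*(iii) 1-SAM with simplified LayerNorm, whenever $M^{0.005}\le\eta t\le M^{0.01}$.*

*The sharpness is at least $M/4$ in (i) and (ii), and at most $1+M^{-0.9}$ in (iii).*

This is a lazy-training result in the spirit of Chizat et al. (2019), and it serves as the control for Theorem 4.1. LayerNorm fixes the norm of the features, which removes the force behind the feature decay flow. In (iii), 1-SAM therefore finds a nearly flattest model that generalizes, although flattest memorizing models exist.

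**Corollary 4.3 (Xor).** *Let $\Pr(y=1)=0.51$. Given $y$, let $x$ be uniform on the points of $\{\pm d^{-1/2}\}^d$ with $d\,x[1]x[2]=y$. Fix $\rho\in(0,\frac12]$, and take $\alpha=1$, $m=\lceil(nd/\rho)^C\rceil$, $\eta=m^{-4}$ and $t=\lfloor m^{4.01}\rfloor$. Let $d\to\infty$ with $n/d^2\to\infty$ and $n\le\exp(cd^{1/3})$. With probability tending to one, 1-SAM has test error $0.49+o(1)$ at step $t$, while SGD and 1-SAM with LayerNorm have test error $o(1)$.*

*Proof.* We have $\mathbb E[\xi[1]\xi[2]\langle\xi,u\rangle^+]=u[1]u[2]/\sqrt{2\pi}$. So Theorem 4.2 applies with $\beta=2\sqrt{2\pi}\,d\,\xi[1]\xi[2]$ and $B=O(d)$. Since $\bar y\to0.02$, Theorem 4.1(a) also applies. ∎

## 5 Discussion and Conclusion

In our setting, 1-SAM succeeds at minimizing sharpness, and this is how it loses the target. Its choice among the flattest models is made by a flow that depends only on the inputs. The results give a rigorous version of the contrast between Scenarios II and III of Wen, Li and Ma (2023).

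**Limitations and future work.** The exponents in Condition 1 are large, and the output layer starts at zero. Our inputs have unit norm, which makes $G$ positive. The experiments of Wen, Li and Ma use norm $\sqrt d$, so they are not literally covered. Their LayerNorm experiments also let the first layer move substantially, whereas it barely moves in Theorem 4.2(iii).

At $\alpha=1$ we control a polynomially long time window, and the all-time statement needs large $\alpha$. For exactly balanced classes we prove failure in squared loss at large $\alpha$, but do not determine the sign of the prediction. Larger batches, label noise SGD and deeper networks are not treated.

## A Omitted Proofs

### A.1 A deterministic version of Theorem 3.1

Call $\xi$ *live* if $S(0)\ne\emptyset$. Its *clock* is $A(\tau)=\int_0^\tau|S|\ge\tau$. With $\Sigma=\sum_lz_l^+$, the equation $\dot z=-Gz^+$ gives
$$z_l^+(\tau)\le e^{-\tau}z_l^+(0),\qquad\dot\Sigma\ge-|S|\Sigma,\qquad\Sigma(\tau)\ge e^{-A(\tau)}\Sigma(0).\tag{3}$$

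The *core* of a live neuron is its active set when its clock reads $0.3\log M$. The neuron is *exceptional* if its core has more than one element. A *probe* for $i$ is a neuron with $1\le z_i(0)\le2$ and $z_l(0)\le-3$ for all $l\ne i$.

**Condition 3 ($N$-regular initialization).**

1. The numbers $n$, $1/\rho$, $\log M$, $\|\xi_j\|$ and $1/G_{ik}$ are all at most $N$.
2. Each example has at least $m/N$ probes.
3. At most $mM^{-0.09}$ neurons are exceptional.
4. Each core has at most $12$ elements, and its principal submatrix of $G$ is $\succeq I/4$.

**Theorem A.1.** *Assume Condition 3, $M\ge N^C$, $\rho\le\frac12$ and $\eta\le M^{-4}$. Then conclusions (a)–(c) of Theorem 3.1 hold in the window (2). If every live neuron has a single active example when its clock reads $0.01\log M$, they hold at all later steps too.*

Below, $P$ denotes a power of $N$ with an absolute exponent, which may change between occurrences. The constant $C$ is chosen last, so that $P\le M^{0.001}$. A prefix $\Delta$ denotes the change in one step.

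**The exact update.** At a step on example $i$, write
$$h=h(x_i),\qquad r=f(x_i)-y_i,\qquad g=\|\nabla f(x_i)\|,\qquad\kappa=s\rho/g.$$
After the ascent step, the output weights and activations are
$$a'=a+\kappa h,\qquad h'_j=(h_j+\kappa a_j)^+\mathbf 1[h_j>0].$$
Thus $h'=h+\kappa Da$, where $D$ is diagonal with entries in $[0,1]$. With $r'=\langle a',h'\rangle-y_i$ and $\lambda=\eta r'$,
$$\Delta a=-\lambda h',\qquad\Delta v_j=-\lambda a'_j\mathbf 1[h'_j>0]\,u_i.\tag{4}$$
If $h_j>|a_j|$ and $|\kappa|<1$, then $h_j'>0$. In that case $p_j=h_j+a_j$ and $q_j=h_j-a_j$ satisfy
$$p_j\leftarrow(1-\lambda(1+\kappa))p_j,\qquad q_j\leftarrow(1+\lambda(1-\kappa))q_j.\tag{5}$$

### A.2 The hidden layer follows the flow

Put $\mu=\eta\rho^2$, and associate with step $t$ the quantities
$$\tau=\mu t/n,\qquad\Gamma=\sqrt Me^{-\tau}.$$
Choose a multiple $T$ of $\mu$ with $M^{0.48}\le e^T\le2M^{0.48}$, and let $t_1=nT/\mu$. For $t\le t_1$ we have $\eta t\le P$ and $\Gamma\ge M^{0.02}/2$. Let $\nu_j=\alpha\max_l\langle\xi_j,u_l\rangle^+$, so that $\sum_j\nu_j^2\le PM$. Neurons with $\nu_j=0$ never move.

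**Lemma A.2.** *For $t\le t_1$ and every $j$,*
$$\|a\|\le\frac P\Gamma,\qquad|a_j|\le\frac{P\nu_j}{\sqrt M\,\Gamma},\qquad\|v_j-\alpha\xi_j(\tau)\|\le\frac{P\nu_j}{\sqrt M}.$$

*Proof.* We derive the claims from the assumption that, up to the current step,
$$\|a\|\le\rho^2/10,\qquad|a_j|\le\nu_j/\sqrt M,\qquad\|v_j-\alpha\xi_j(\tau)\|\le\nu_je^{-\tau}/10.\tag{6}$$
The claims improve each of these bounds by a factor $P/\Gamma$. By (4) and (7) below, one step moves neuron $j$ by at most $\eta P\sqrt M\nu_j$. So (6) then holds at the next step, which closes the induction.

Under (6), every activation of neuron $j$ is at most $2\nu_je^{-\tau}$. A probe for $i$ is active only on $x_i$, with activation at least $0.9\nu_je^{-\tau}$. Let $\pi_i$ be $h(x_i)$ with all coordinates other than these probes set to zero. At a step on $i$,
$$\Gamma/P\le\|\pi_i\|\le g\le P\Gamma.$$
Moreover, $r'=r+\kappa\|h\|^2+\kappa\langle a',Da\rangle=r+s\rho g\pm|\kappa|$, and $|r|\le1+g\|a\|$. Hence
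$$|\lambda\kappa-\mu|\le\eta(\|a\|+P/\Gamma)\le\mu/2,\qquad\lambda r\ge0,\qquad\eta\Gamma/P\le|\lambda|\le\eta P\Gamma.\tag{7}$$
By (4), it follows that $\|\Delta v_j\|\le\eta P\nu_je^{-\tau}$.

*The norm of the output layer.* The vector $a^*=\sum_ky_k\pi_k/\|\pi_k\|^2$ interpolates the labels with the current features. It satisfies $\|a^*\|\le P/\Gamma$ and $\|\Delta a^*\|\le\eta P/\Gamma$. With $b=a-a^*$,
$$a+\Delta a-a^*=(I-\lambda\kappa D)(b-\lambda h)-\lambda\kappa D(a^*+\lambda h).$$
The matrix $I-\lambda\kappa D$ is a contraction, and $\lambda\langle b,h\rangle=\lambda r\ge0$. Therefore
$$\|b+\Delta b\|\le\sqrt{\|b\|^2+\eta^2PM^2}+\eta P/\Gamma.$$
Since $\Gamma$ decreases and $\eta t\le P$, iteration gives $\|b\|\le P/\Gamma+PM\sqrt\eta\le P/\Gamma$. This proves the first claim.

*Individual output weights.* Let $\Lambda_k$ be the sum of $\lambda$ over past steps on example $k$. By (5), every probe for $k$ has $\log(p_j/q_j)=-2\Lambda_k\pm\eta PM$. Some probe for $k$ has $|a_j|/h_j(x_k)\le\|a\|/\|\pi_k\|$. Thus $|\Lambda_k|\le P/\Gamma^2$.

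For any neuron, define $\hat a_j=a_j+\sum_k\Lambda_kh_j(x_k)$. The added sum has absolute value at most $P\nu_j/(\sqrt M\Gamma)$. In $\Delta\hat a_j$, the term $\lambda h_j$ cancels:
$$\Delta\hat a_j=-\lambda\kappa D_{jj}a_j+\sum_k(\Lambda_k+\Delta\Lambda_k)\,\Delta h_j(x_k).$$
Since $0\le\lambda\kappa D_{jj}\le2\mu$, a step increases $|\hat a_j|$ by at most $\eta P\nu_j/(\sqrt M\Gamma)$. Summing proves the second claim.

*Hidden weights.* The first two claims, (4) and (7) give
$$\|\Delta v_j+\mu h_ju_i\|\le\eta P\nu_j/\sqrt M.$$
This includes the case $h_j>0=h_j'$, where $h_j\le|\kappa a_j|$.

The maps $v\mapsto v-\mu\langle v,u_i\rangle^+u_i$ are nonexpansive, so errors accumulate additively. Starting at $\alpha\xi_j(\tau)$, one epoch of these maps differs from the flow over time $\mu$ by $O(n^2\mu^2\nu_j)$. A partial epoch contributes $O(n\mu\nu_j)$. Summing proves the third claim. ∎

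### A.3 Proof of Theorem A.1

From now on, $\Gamma$ denotes its value at $t_1$, which lies in $[M^{0.02}/2,M^{0.02}]$. Put $\delta=M^{-0.035}$.

**Step 1: Sorting the neurons.** Consider a live neuron and an example $l$ outside its core. Let $\tau_0<T$ be the time at which the core is defined. We have $z_l(\tau_0)\le0$ and $\dot z_l\le-\Sigma/N\le\dot\Sigma/N^2$. By (3), $z_l(T)\le-\Sigma(0)(M^{-0.3}-M^{-0.48})/N^2$. So at step $t_1$, Lemma A.2 gives
$$\langle v_j,u_l\rangle\le-\nu_jM^{-0.31}\quad\text{for all $l$ outside the core of $j$.}\tag{8}$$
At that step, $|a_j|$ and all activations of $j$ are at most $2\nu_je^{-T}$.

Call $j$ a *main* neuron of $i$ if its core is $\{i\}$ and $h_j(x_i)>|a_j|$ at step $t_1$. Probes are main. Call $j$ *stray* if it is exceptional, or if its core is some $\{i\}$ and $0<h_j(x_i)\le|a_j|$ at that step. Every other neuron is inactive on the whole training set and never moves again.

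For each stray neuron we choose a center $v_j^*$ and define the energy $\mathcal E_j=\|v_j-v_j^*\|^2+a_j^2$, in such a way that
$$\text{for every $l$,}\qquad\langle v_j^*,u_l\rangle=0\quad\text{or}\quad\langle v_j^*,u_l\rangle\le-3\sqrt{\mathcal E_j(t_1)}.\tag{9}$$
If the core is $\{i\}$, take $v_j^*=v_j-h_j(x_i)u_i$. Then $\mathcal E_j(t_1)\le2a_j^2$, and (8) gives (9).

For an exceptional neuron, consider the thirteen intervals $(b,100b]$ with $b=2\cdot100^k\nu_je^{-T}$ and $0\le k\le12$. By (8), one of them contains none of the numbers $|\langle v_j,u_l\rangle|$. For this $b$, let $v_j^*$ be the projection of $v_j$ orthogonal to all $u_l$ with $|\langle v_j,u_l\rangle|\le b$. These examples lie in the core, so Condition 3 gives $\mathcal E_j(t_1)\le49b^2$. Every other example has $\langle v_j^*,u_l\rangle\le-93b$, which proves (9).

Altogether,
$$\sum_{j\text{ stray}}\mathcal E_j(t_1)\le P\Gamma^{-2}+P\Gamma^2M^{-0.09}\le PM^{-0.04}.\tag{10}$$

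**Step 2: The main neurons.** Fix $i$ and suppose $y_i=1$. The other case follows by changing the signs of $a,r,s,\kappa,\lambda$. Summing over the main neurons of $i$, put
$$U=\tfrac14\sum_jp_j^2,\qquad Q=\tfrac14\sum_jq_j^2,\qquad\bar r=U-Q-1.$$
These neurons contribute $U-Q$ to $f(x_i)$ and $2(U+Q)$ to $g^2$. At step $t_1$, Lemma A.2 gives $|\bar r|\le P$ and $U,Q\in[\Gamma^2/P,P\Gamma^2]$.

We prove the following by induction on $t$, simultaneously for all $i$.

- (I1) Each main neuron of $i$ is active only on $x_i$ and has $p_j,q_j>0$. Also $U\ge\frac12$, $U+Q\le2(U+Q)(t_1)$ and $|\bar r|\le\max(|\bar r(t_1)|,2\delta)$.
- (I2) Each stray neuron has $\mathcal E_j\le4\mathcal E_j(t_1)$.

Assume both. Then $g\ge1$ and $|\kappa|\le\frac12$. By (9), a stray neuron can be active on $x_i$ only if $\langle v_j^*,u_i\rangle=0$, and then $h_j^2+a_j^2\le\mathcal E_j$. By (10), the stray neurons contribute at most $\delta$ in absolute value to each of $r$, $r'$ and $g^2$. Thus $r=\bar r\pm\delta$ and
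$$r'=r+\kappa\big[(2+\kappa)U+(2-\kappa)Q\big]\pm2\delta.$$
The bracket is at least $\frac34(g^2-\delta)$. It follows that
$$s\lambda\ge\eta\rho g/2,\qquad\lambda\kappa\ge\mu/2,\qquad|\lambda|\le\eta P\Gamma.$$

By (5), a step on $i$ has two effects.

1. It moves $\bar r$ in the direction $-s$, by at least $|\lambda|(U+Q)/2$ and at most $\delta$. Since $s=\operatorname{sign}\bar r$ when $|\bar r|>\delta$, the quantity $|\bar r|$ decreases until it is at most $2\delta$, and then stays so.
2. It multiplies $UQ$ by $((1-\lambda\kappa)^2-\lambda^2)^2\le e^{-2\mu}$.

The identity $(U+Q)^2=(1+\bar r)^2+4UQ$ now preserves the bound on $U+Q$. The quantity $U$ decreases only if $s=1$, which requires $U\ge1-\delta$. So $U\ge\frac12$ persists.

All the $p_j$ are multiplied by one positive factor, and all the $q_j$ by another. Since $U$ and $Q$ stay below five times their values at $t_1$, no activation more than triples. By (8), the main neurons stay inactive on other examples. This proves (I1) at the next step.

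**Step 3: The stray neurons.** By (4), $|\Delta\mathcal E_j|\le C|\lambda|\mathcal E_j$. During the first $\lceil1/(\eta\Gamma^2)\rceil$ epochs after $t_1$, we have $\sum|\lambda|\le P/\Gamma$. So $\mathcal E_j$, $U$ and $Q$ change by a factor of at most $1.1$. Each step on $i$ in this period moves $\bar r$ by at least $\eta\Gamma^3/P$. By the end of the period, therefore, $|\bar r|\le2\delta$ for every example.

For later steps we correct the energy. Let $U^*\ge1$ solve $U^*(U^*-1)=UQ$, and put $\psi_i=\log(U/U^*)$. The identity $(U-U^*)(U+U^*-1)=\bar rU$ gives $|\psi_i|\le4\delta$. From (5),
$$\Delta\log U=-2\lambda(1+\kappa)+O(\lambda^2),\qquad\Delta\log(UQ)=-4\lambda\kappa+O(\lambda^2).$$
As a function of $\log(UQ)$, the quantity $\log U^*$ has derivative $(U^*-1)/(2U^*-1)\in[0,\frac12]$. Hence, for some $\vartheta\in[0,1]$,
$$\Delta\psi_i=-2\lambda(1+\vartheta\kappa)+O(\lambda^2).$$

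For a stray neuron, put $F_{kj}=y_ka_jh_j(x_k)$. We claim that at a step on $i$,
$$\tfrac12\Delta\mathcal E_j\le F_{ij}\Delta\psi_i+C\lambda^2\mathcal E_j.\tag{11}$$
If $h_j'>0$, then (4) and $\langle v_j^*,u_i\rangle=0$ give
$$\tfrac12\Delta\mathcal E_j=-2\lambda F_{ij}-\lambda\kappa(a_j^2+h_j^2)+O(\lambda^2\mathcal E_j).$$
This implies (11), because $\lambda\kappa>0$ and $a_j^2+h_j^2\ge2\vartheta F_{ij}$. If $h_j'=0$, then $\Delta\mathcal E_j=0$, and either $h_j=0$ or $\kappa a_j<0$. So $\lambda F_{ij}\le0$, and (11) holds again.

Now set $\tilde{\mathcal E}_j=\frac12\mathcal E_j-\sum_kF_{kj}\psi_k=(\frac12\pm2n\delta)\mathcal E_j$. A step on $i$ leaves $\psi_k$ unchanged for $k\ne i$, and $|\Delta F_{kj}|\le C|\lambda|\mathcal E_j$. By (11),
$$\Delta\tilde{\mathcal E}_j\le C(\lambda^2+n\delta|\lambda|)\mathcal E_j\le\eta PM^{-0.015}\tilde{\mathcal E}_j.$$
For $\eta t\le M^{0.01}$, the total growth factor is at most $\exp(PM^{-0.005})\le2$. This proves (I2) and completes the induction.

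**Step 4: The resulting network.** Suppose $\eta t\ge n\rho^{-2}\log M$. At least $(\log M)/(2\mu)$ epochs have passed since $t_1$, so $Q\le2UQ\le P\Gamma^4/M\le\delta$. Therefore $|r|\le3\delta$ and $g^2=2\pm9\delta$, which proves (a). By (8), a stray neuron with a one-element core also stays inactive outside its core. This proves (b).

For (c), let $\sigma^{(i)}\in\mathbb R^m$ equal $\sigma_j$ on $J_i$ and zero elsewhere. Extend the vector $p$ of the main neurons of $i$ by zeros. We claim that at step $t_1$,
$$\|p-\alpha e^{-T}\sigma^{(i)}\|\le P.$$
By Lemma A.2, each nonexceptional coordinate, main or not, has error at most $P\nu_j/\sqrt M$. The exceptional coordinates contribute norm at most $P\Gamma M^{-0.045}$. This proves the claim.

The probes give $\|\alpha e^{-T}\sigma^{(i)}\|\ge\Gamma/P$, and the direction of $p$ never changes after $t_1$. At step $t$ we have $\|p\|/2=1+O(\delta)$ and $\|q\|/2\le\sqrt\delta$. Main neurons have $y_ia_j=(p_j-q_j)/2$, and the remaining output weights have total norm at most $\sqrt\delta$. Hence
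$$\Big\|a-\sum_iy_i\frac{\sigma^{(i)}}{\|\sigma^{(i)}\|}\Big\|\le P/\Gamma+P\sqrt\delta\le M^{-0.015}.$$

By (3), Lemma A.2 and Steps 1–3, each $v_j$ is within $P\nu_je^{-T}$ of $\alpha\xi_j^\infty$. So $h(x)$ has norm at most $P\sqrt M$ and is within $P\Gamma$ of $(\alpha\langle\xi_j^\infty,u(x)\rangle^+)_j$. Taking the inner product with $a$ proves (c).

Finally, assume the additional hypothesis of the theorem. By (3), every live neuron has $\alpha\sigma_j\ge\nu_jM^{-0.01}$, so Lemma A.2 makes it main. There are then no stray neurons. The upper limit on $t$ was used only to prove (I2), so it can be removed. ∎

### A.4 Gaussian initialization is regular

**Proof of Proposition 3.2.** We first show that almost every live $\xi$ has an owner. From some integer time $\tau_1$ on, the active set is a fixed set $S$, and $z_S(\tau)=e^{-(\tau-\tau_1)G_S}z_S(\tau_1)$ stays positive.

Among the nonzero eigencomponents of $z_S(\tau_1)$, the one with the smallest eigenvalue eventually dominates. It must be entrywise nonnegative, so it is not orthogonal to the positive Perron vector of $G_S$. Its eigenvalue is therefore the largest one, and $z_S(\tau_1)$ is a multiple of the Perron vector.

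If $|S|\ge2$, this puts $\xi(\tau_1)$ in a hyperplane determined by $S$. The time-$\tau_1$ flow is bi-Lipschitz, so the preimage is a null set. There are countably many pairs $(S,\tau_1)$, which proves the claim.

The set of probes for $i$ has nonempty interior: take $\xi=(bx_i,2-b)$ with $b$ large. So for large $m$, with probability $1-\delta/2$, a fixed positive fraction of the neurons are probes for each example. Now fix $m$ and let $\alpha\to\infty$. With probability tending to one, every live neuron has a single active example when its clock reads $0.01\log M$. Theorem A.1 then applies with $N=\log M$. ∎

For the quantitative result, assume $\epsilon$-incoherence with $\epsilon\le c$. Write
$$H=G-\tfrac12I=\tfrac12\mathbf 1\mathbf 1^\top+E,\qquad|E_{kl}|\le\epsilon/2.$$
Let $\zeta$ solve $\dot\zeta=-H\zeta^+$ with $\zeta(0)=z(0)$. Then $z^+=e^{-\tau/2}\zeta^+$. Indeed, the equations agree on active coordinates, and in both systems inactive coordinates stay inactive.

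The ratio of any two entries of $H$ is $1\pm3\epsilon$. So if $i$ is active at time $\tau'\ge\tau$, then for all $l$,
$$\big|(\zeta_l-\zeta_i)(\tau')-(\zeta_l-\zeta_i)(\tau)\big|\le3\epsilon\,\zeta_i(\tau).\tag{12}$$
Since $H_{kl}\ge\frac13$, we also have $\sum_l\zeta_l^+(\tau)\le\Sigma(0)e^{-A(\tau)/3}$.

**Lemma A.3 (Near ties are rare).** *Let $2\le k\le13$, $A\ge1$ and $\epsilon A\le c$. The probability that $\|\xi\|\le N$ and at least $k$ examples are active when the clock reads $A$ is at most $n^k(CnNe^{-A/3})^{k-1}$.*

*Proof.* Fix a set $I$ of $k$ examples, and consider the event that $\|\xi\|\le N$ and all of $I$ is active at that clock reading. Put $b=nNe^{-A/3}$ and $W=\operatorname{span}\{u_i-u_l:i,l\in I\}$. We show that every slice of the event parallel to $W$ has diameter at most $Cb$. Since $\dim W=k-1$, Fubini's theorem and a union bound then finish the proof.

Let $\operatorname{osc}$ denote the maximum minus the minimum over coordinates in $I$. We have $G_I\succeq I/4$. Writing $\omega\in W$ as $\sum_{i\in I}c_iu_i$ with $\sum c_i=0$, we get $\|\omega\|^2=\sum c_i\langle\omega,u_i\rangle$ and $\sum|c_i|\le2\sqrt{13}\|\omega\|$. Hence
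$$\operatorname{osc}\,(\langle\omega,u_l\rangle)_l\ge\|\omega\|/4.$$

Let $\xi$ and $\xi'=\xi+\omega$ lie in the event, with $\omega\in W$. Suppose their clocks reach $A$ at times $\tau\le\tau'$. The difference $Z=\zeta'-\zeta$ satisfies $\dot Z=-HDZ$, where $D$ is diagonal with entries in $[0,1]$ and $\int_0^\tau\operatorname{tr}D\le2A$.

Decompose $Z=e+w\mathbf 1$, where $w(0)=0$ and
$$\dot w=-\tfrac12\sum_lD_{ll}(e_l+w),\qquad\dot e=-EDZ.$$
The first equation shows that $|w|$ never exceeds the running maximum of $\|e\|_\infty$. Gronwall's inequality applied to the second gives
$$\|e-e(0)\|_\infty\le(\exp(2\epsilon A)-1)\|\omega\|\le\|\omega\|/16\quad\text{on }[0,\tau].$$
Thus $\operatorname{osc}Z(\tau)\ge\|\omega\|/8$ and $\|Z(\tau)\|_\infty\le3\|\omega\|$.

The coordinates in $I$ of both $\zeta(\tau)$ and $\zeta'(\tau')$ lie in $(0,b]$. Applying (12) to $\zeta'$,
$$b\ge\operatorname{osc}\zeta'(\tau')\ge\|\omega\|/8-b-3\epsilon(b+3\|\omega\|).$$
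So $\|\omega\|\le Cb$. ∎

**Lemma A.4 (Probes).** *If $\epsilon\log n\le c$, a Gaussian neuron is a probe for $i$ with probability at least $n^{-C_0}$, for an absolute constant $C_0$. If $x_0,x_1,\dots,x_n$ are $\epsilon$-incoherent, the same bound holds with the extra requirement $\langle\xi,u(x_0)\rangle\ge3$.*

*Proof.* We prove the second statement. For the first, omit $x_0$. Write $\xi=(w,b)$ and $R_0=\sqrt{2\log4n}$. Consider the symmetric set on which $|b|$, $|\langle w,x_i\rangle|$ and $|\langle w,x_0\rangle|$ are at most $0.1$, and all other $|\langle w,x_l\rangle|$ are at most $R_0$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). So this set has measure at least $c$.

Translate it by $\omega=(w_0,-R_0-10)$, where $w_0\in\operatorname{span}(x_i,x_0)$ satisfies $\langle w_0,x_i\rangle=R_0+12$ and $\langle w_0,x_0\rangle=R_0+15$. For the other inputs, $|\langle w_0,x_l\rangle|\le C\epsilon R_0\le1$. Every point of the translate therefore meets the requirements. Translating a symmetric set multiplies its Gaussian measure by at least $e^{-\|\omega\|^2/2}=n^{-O(1)}$. ∎

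**Proof of Theorem 3.1.** Take $N=(nd\log M/\rho)^{C_0+3}$. Condition 1 gives $M\ge N^C$ for the constant required by Theorem A.1. Gaussian concentration, Lemma A.4 and a Chernoff bound give items 1 and 2 of Condition 3.

Apply Lemma A.3 with $A=0.3\log M$. For $k=2$, the expected number of exceptional neurons of norm at most $N$ is at most $PmM^{-0.1}$. Markov's inequality gives item 3. For $k=13$, the expected number of such neurons with an oversized core is at most $PmM^{-1.2}$. Incoherence gives the matrix bound in item 4. The total failure probability is at most $m^{-c}$.

If $\alpha\ge m^C$, apply the lemma once more with $k=2$ and $A=0.01\log M$. The additional hypothesis of Theorem A.1 fails with probability at most $PmM^{-0.003}\le1/m$. ∎

### A.5 Proof of Theorem 4.1

**Lemma A.5 (The weights are almost equal).** *Let $x_0,\dots,x_n$ be $\epsilon$-incoherent, with $\epsilon\log m\le c$ and $m\ge n^C$. There is $\bar K\ge m^{0.499}$ such that, with probability at least $1-m^{-c}$,*
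$$K_i(x_0)=\big(1\pm C(\epsilon\log m+m^{-1/4})\big)\bar K\quad\text{for all }i.$$

*Proof.* Write $u_0=u(x_0)$. If $i$ owns $\xi$, put $X_i=\sigma^2$ and $Y_i=\sigma\langle\xi^\infty,u_0\rangle^+$. Otherwise put $X_i=Y_i=0$. In this proof, $z_l=\langle\xi,u_l\rangle$ denotes the initial value, for $0\le l\le n$.

We have $X_i\le z_i^2$ and $Y_i\le|z_iz_0|$, so both variables have second moment at most $3$. The probes of Lemma A.4 have $X_i,Y_i\ge1$, so both means are at least $m^{-0.001}$.

Let $R=3\sqrt{\log m}$. Let $\Omega$ be the event that $z_0,\dots,z_n$ and the last coordinate of $\xi$ are at most $R$ in absolute value. Then $\Pr(\Omega^c)\le m^{-3}$.

*A change of variables.* Fix $i\ne k$, and let $\pi$ be their transposition. Let $O$ be the reflection exchanging $u_i$ and $u_k$. On $\Omega$, it changes every other $z_l$ by at most $5\epsilon R$. Set
$$\tilde\xi=O\xi+\omega,\qquad\omega=28\epsilon R\,\big(x_k+2x_0,\,-1-2\langle x_0,x_k\rangle\big).$$
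The inner product of $\omega$ with $u_k$ is zero. With $u_0$ it is at least $14\epsilon R$, and with every other $u_l$ it is at most $-14\epsilon R$. So on $\Omega$,
$$\tilde z_k=z_i,\qquad\tilde z_0\ge z_0+9\epsilon R,\qquad\tilde z_{\pi(l)}\le z_l-9\epsilon R\quad(l\ne0,i).\tag{13}$$
The map preserves volume. Since $\omega$ is a combination of $u_k$, $u_0$ and the last basis vector with coefficients $O(\epsilon R)$, it changes the Gaussian density on $\Omega$ by a factor $e^{\pm C\epsilon R^2}$.

*Comparing the two flows.* Suppose that $i$ owns $\xi\in\Omega$. Parametrize the first flow by $Z=\zeta_i\in(0,z_i]$, and the second by $Z=\tilde\zeta_k$. In the first, $Z$ decreases at speed
$$F(Z)=Z/2+\sum_{l\ne i}H_{il}\zeta_l^+.$$
Define $\tilde F$ likewise for the second.

At equal values of $Z$, (12) and (13) give $\tilde\zeta_{\pi(l)}\le\zeta_l-3\epsilon R$ for $l\ne i$. Since $\zeta_l\le R$, we have $(1+3\epsilon)(\zeta_l-3\epsilon R)^+\le\zeta_l^+$. Thus $Z/2\le\tilde F\le F$. For small $Z$ we have $F=Z/2$, so $k$ owns $\tilde\xi$. Also $\tilde\zeta_k(\tau)\ge\zeta_i(\tau)$ at all times, so $\tilde\sigma\ge\sigma$.

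Since $G_{0l}=(1\pm3\epsilon)H_{il}$, the test preactivation drops in total by
$$z_0-\langle\xi^\infty,u_0\rangle=(1\pm3\epsilon)\int_0^\infty e^{-\tau/2}(-\dot\zeta_i)\,d\tau=(1\pm3\epsilon)\Big(z_i-\frac12\int_0^\infty e^{-\tau/2}\zeta_i\,d\tau\Big).$$
The last bracket lies in $[0,R]$ and is no larger for the second flow. With (13), this gives $\langle\tilde\xi^\infty,u_0\rangle\ge\langle\xi^\infty,u_0\rangle$. Hence $X_k(\tilde\xi)\ge X_i(\xi)$ and $Y_k(\tilde\xi)\ge Y_i(\xi)$ on $\Omega$.

*Averaging.* The change of variables and the Cauchy–Schwarz inequality give
$$\mathbb EY_k\ge e^{-C\epsilon R^2}(\mathbb EY_i-1/m),$$
and the same holds for $X$. By Chebyshev's inequality, the $2n$ empirical means over the neurons are all within $m^{-3/8}$ of their expectations, except with probability $6nm^{-1/4}$. The lemma follows from (1), with $\bar K=\sqrt m\,\mathbb EY_1/\sqrt{\mathbb EX_1}$. ∎

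**Proof of Theorem 4.1.** Draw an independent test input $x_0$. By Condition 2, the $n+1$ inputs are $\epsilon$-incoherent with $\epsilon=3\sqrt{(\log m)/d}$, except with probability $1/m$. Condition on such inputs and on the labels. Theorem 3.1 and Lemma A.5 apply.

For (a), the sum $\alpha\sum_iy_iK_i(x_0)$ has the sign of $\bar y$. Its absolute value is at least $\alpha\bar Kn|\bar y|/2\ge M^{0.499}/2$. Now use Theorem 3.1(c).

For (b), condition further on $J_1$, on the neurons outside $J_1$, and on the direction of the concatenated vector $(\xi_j)_{j\in J_1}$. Ownership is invariant under positive scaling. So the norm $\varrho$ of this vector still has a chi distribution, whose density is at most $1$.

By (1), $K_1(x_0)$ is proportional to $\varrho$, and the other weights are fixed. Outside an event of probability $m^{-c}$, we have $K_1(x_0)\ge1$ and $\varrho\le m$, so the slope is at least $1/m$. For any such slope, $|\sum_iy_iK_i(x_0)|\le m^{-2}$ has conditional probability at most $2/m$. When $\alpha\ge m^C$, we have $\alpha m^{-2}\ge2M^{0.49}$, and Theorem 3.1(c) gives the claim.

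Both bounds hold over the joint draw of the sample, initialization and test input. Markov's inequality gives the stated form, with a smaller $c$. ∎

### A.6 Proof of Theorem 4.2

We have $B\ge1$, and we may assume $B\le\sqrt n$. As above, Condition 3 holds with probability $1-m^{-c}$. Let $\phi(x)$ be the initial value of $h(x)/\sqrt M$, and let $\Phi$ have rows $\phi(x_i)$.

The probes give $\Phi\Phi^\top\succeq I/N$. Put $w^\circ=m^{-1/2}(\beta(\xi_j))_j$. By the operator norm bound for Gaussian matrices and Chebyshev's inequality, with probability $1-m^{-c}$,
$$\sup_x\|\phi(x)\|\le2,\qquad\|\phi(x_i)\|=2^{-1/2}\pm m^{-1/4},$$
$$\|w^\circ\|\le2B,\qquad\langle w^\circ,\phi(x_i)\rangle=y_i\pm m^{-1/4}.$$

In cases (i) and (ii), set $\phi_i=\phi(x_i)$ and $w=\sqrt Ma$. In case (iii), set $\phi_i=\phi(x_i)/\|\phi(x_i)\|$ and $w=a$. Let $w^*$ be the minimum-norm solution of the equations $\langle w^*,\phi_i\rangle=y_i$. Correcting $w^\circ$ or $w^\circ/\sqrt2$ shows that $\|w^*\|\le3B$. In every case, $y_i\langle w^*,\phi(x_i)\rangle\ge\frac12$.

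Linear functions of $\phi$ with norm at most $3B$ have Rademacher complexity at most $6B/\sqrt n$. The standard bound for the ramp loss (Bartlett and Mendelson, 2002) gives, with probability $1-\delta$,
$$\Pr\big(y\langle w^*,\phi(x)\rangle\le\tfrac14\big)\le C\big(B+\sqrt{\log(1/\delta)}\big)/\sqrt n.$$
It therefore suffices to prove that, at the stated steps,
$$\|w-w^*\|\le2M^{-0.3},\qquad\sup_x\|h(x)/\sqrt M-\phi(x)\|\le P/\sqrt M.\tag{14}$$
These bounds also give the training fit, and $\mathrm{Sh}\ge\min_i\|h(x_i)\|^2\ge M/4$ in (i) and (ii).

**SGD.** Put $\gamma=\eta M$. A step with residual $r$ changes $w$ by $-\gamma r\,h(x_i)/\sqrt M$. It changes the rescaled features $h/\sqrt M$ by at most $\gamma|r|\|w\|/M^2$. As long as $\|w\|\le\sqrt M$ and these features are within $1/M$ of $\phi$, an epoch maps the residual vector $\mathbf r$ to
$$(I-\gamma\Phi\Phi^\top)\mathbf r+O(P\gamma\|\mathbf r\|/M).$$
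So $\|\mathbf r\|$ contracts by a factor $1-\gamma/(2N)$ per epoch, and $\sum_t\gamma|r|\le P$. Both assumptions therefore persist forever, $\|w\|\le P$, and $w$ stays within $P/M$ of the row space of $\Phi$. This proves (14) for $\eta t\ge1$.

**1-SAM.** Put $\gamma=\eta M^{3/2}$ in (ii) and $\gamma=\eta$ in (iii). We claim that, while $\|w\|\le10B$ and $\gamma t\le M^{0.01}$, the feature bound in (14) holds and a step on $i$ has the form
$$\Delta w=-\gamma_ts(\phi_i+e),\qquad s=\operatorname{sign}(\langle w-w^*,\phi_i\rangle+e'),\tag{15}$$
with $\gamma/P\le\gamma_t\le\gamma P$ and $\|e\|,|e'|\le M^{-0.4}$.

In (ii), this follows from Lemma A.2 and (7), with $\gamma_t=M|\lambda|$, because $\tau\le1/M$.

In (iii), suppose $V$ is within Frobenius distance $1$ of its initial value. At both the current and the perturbed parameters, $\|h(x_i)\|\ge\sqrt M/2$. There, $\nabla_af$ is a unit vector within $C/\sqrt M$ of $\phi_i$, and $\|\nabla_Vf\|\le P/\sqrt M$. The perturbed residual is thus $r+s\rho\pm P/\sqrt M$, which gives (15). The total movement of $V$ is at most $\eta tP/\sqrt M<1$, so the supposition persists. The same gradient bounds give $\mathrm{Sh}\le1+P/M$.

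By (15), a step changes $\|w-w^*\|^2$ by at most $-2\gamma_t|\langle w-w^*,\phi_i\rangle|+\gamma PM^{-0.4}$. The component of $w$ outside the row space of $\Phi$ has norm at most $M^{-0.38}$. Within an epoch, $w$ moves by at most $\gamma P$. Using $\Phi\Phi^\top\succeq I/N$, an epoch therefore changes $\|w-w^*\|^2$ by at most
$$-\gamma\big(\|w-w^*\|/P-PM^{-0.38}\big).$$
The distance starts at no more than $3B$. It decreases by at least $\gamma/P$ per epoch while it exceeds $M^{-0.3}$, and afterwards it stays below $2M^{-0.3}$. So $\|w\|\le10B$ persists, and (14) holds for $M^{0.005}\le\gamma t\le M^{0.01}$. ∎
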